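\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\vxi}{\underline{\xi}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mV}{\mathbf{V}}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\begin{document} \sloppy

\title{The Exact Rate of Precoding-Based Alignment for Groupcast Networks with Acyclic Interference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study groupcast networks in which every destination wants $L$ messages. Das, Banerjee and Vishwanath showed that linear precoding gives each source rate $1/(L+1)$ if the interference graph is acyclic and the transfer functions satisfy certain algebraic constraints. We remove the constraints. For every network with an acyclic interference graph, we prove that the best common rate of linear precoding, over coding coefficients at which no nonzero transfer function vanishes, is exactly $1/(L+1+\sigma)$. Here $\sigma\in[0,L]$ is an explicit density of linear relations among the normalized transfer functions. An optimal scheme can be found in randomized polynomial time. The worst case $1/(2L+1)$ occurs for every $L$. Exactly three rates occur for $L=1$, and infinitely many for each $L\geq2$. The rate formula extends, as a supremum, to interference graphs with at most one cycle per component, provided that each cycle has non-constant gain.
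\end{abstract}

\section{Introduction}
When the relays of a network forward random linear combinations, the sources and destinations see a linear interference channel whose gains are polynomials in the coding coefficients \cite{KM}. Precoding-based network alignment (PBNA) handles the interference at the end points, by the methods used for wireless channels \cite{CJ,DVJM,Meng}. Unlike wireless gains, however, the transfer functions of a network can satisfy algebraic identities, because paths share links. Such identities can align a desired signal with the interference.

Das, Banerjee and Vishwanath \cite{DBV} applied PBNA to groupcast networks, in which each destination wants $L$ of the $K$ messages. They introduced the \emph{interference graph}, which joins each destination to the unwanted sources that reach it. They obtained rate $1/(L+1)$ per source when this graph is acyclic, and $1/(L+d+1)$ when it becomes acyclic after at most $d$ edges are deleted at each destination. Both results require certain determinants to be nonzero, and give no guarantee otherwise.

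In this paper, we find how far the acyclic result can be taken: we determine the optimal PBNA rate of every network with an acyclic interference graph. Each identity among the transfer functions forces the destinations to reserve extra dimensions for interference. This cost is shared by the destinations that separate the terms of the identity in the interference graph. We count the cost exactly, and show that generic subspaces of the resulting dimensions always suffice.

\textbf{Related Work:} The closest result is that of Meng et al.\ \cite{Meng}. For three unicast sessions with unit mincuts and full connectivity, they showed that the optimal common rate of linear precoding is $1/3$, $2/5$ or $1/2$, according to which ``coupling relations'' hold; see also \cite{HWS}. We know of no such determination for an unbounded number of sessions.

In index coding and topological interference management, precoders do not depend on the values of the gains. In that setting, the feasibility of rate $1/(L+1)$ is characterized in \cite{MCJ}. The symmetric capacity is found in \cite{TIM} when each alignment set has no cycle or no fork, and further cases are solved in \cite{SJ}. The idea that a small slack accumulates along an alignment chain comes from these works. Our converse extends it from chains to arbitrary spaces of relations on a tree. Our tools are the minimal tree realization of a linear code \cite{Forney,Kashyap} and the theory of non-commutative rank \cite{King,DM}. The way we use the latter follows Crawley-Boevey's work on maps into general quiver representations \cite{CB}.

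\textbf{Main Results:} Let $\rho$ be the supremum of the common rates of PBNA, that is, of linear precoding over coefficients at which no nonzero transfer function vanishes.
\begin{itemize}
\item For every acyclic interference graph, $\rho=1/(L+1+\sigma)$, with $\sigma\in[0,L]$ given by \eqref{eq:sigma}. Independent random coefficients and polynomially many transmissions attain this rate. The constraints of \cite{DBV} are the case $\sigma=0$ (Theorem~\ref{thm:forest}).
\item Among these networks, $\sigma=L$ occurs for every $L$, and every positive rational $\sigma$ occurs for some $L$. For $L=1$ the possible rates are $1/3$, $2/5$ and $1/2$, however many sessions there are. For each $L\geq2$ there are infinitely many (Theorem~\ref{thm:values}).
\item The formula for $\rho$ also holds if each component has at most one cycle and each cycle has non-constant gain (Theorem~\ref{thm:cycle}). This covers the cyclic example of \cite{DBV}, and the networks of \cite{Meng} with non-constant gain.
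\item With $d$ as above and no algebraic constraints, PBNA achieves $1/(2L+2d+1)$ and routing achieves $1/(2L+d)$. When $L$ divides $d$, the latter is the worst-case capacity (Theorem~\ref{thm:d}).
\end{itemize}

Section~\ref{sec:model} sets up the model and defines $\sigma$. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Preliminaries}\label{sec:model}
{\em Notation:} Fix a prime $p$, and let $\bF$ be the algebraic closure of $\bF_p$. Dimensions and tensor products are over $\bF$. A scheme over $\bF$ has finitely many entries, so it is a scheme over a finite field. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial.

\textbf{System Model:} We use the model of \cite{DBV}. A directed acyclic network with unit-capacity links has sources $S_1,\ldots,S_K$ and destinations $D_1,\ldots,D_M$. In each transmission, a source injects one symbol through an input link, and a destination reads one symbol from an output link. Each pair of consecutive links has a coding variable, and $\vxi$ is the vector of these variables. The transfer function $m_{ij}(\vxi)$ is the sum, over all paths from $S_j$ to $D_i$, of the product of the variables on the path.

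Destination $D_i$ wants a set $\cA_i$ of $L$ sources, all of which reach it. The other sources that reach it form the set $\cB_i$, which is assumed nonempty.

\textbf{Interference Alignment:} An \emph{$(a,n)$-scheme} consists of points $\vxi^{(1)},\ldots,\vxi^{(n)}$ at which no nonzero transfer function vanishes, and $n\times a$ matrices $\mV_j$ of rank $a\geq1$, with the following property. Let $\mM_{ij}$ be the diagonal matrix of the values $m_{ij}(\vxi^{(\nu)})$, and put
\[
\cU_i=\sum_{S_j\in\cA_i}\spn(\mM_{ij}\mV_j),\quad
\cW_i=\sum_{S_j\in\cB_i}\spn(\mM_{ij}\mV_j).
\]
Then every destination can decode:
\begin{equation}\label{eq:decode}
\dim\cU_i=La,\qquad \cU_i\cap\cW_i=0.
\end{equation}
We write $\rho$ for the supremum of $a/n$ over all schemes. Time sharing gives a $(1,K)$-scheme.

The non-vanishing requirement is also imposed in the construction of \cite{DBV}, and random coefficients from a large field meet it with high probability. Without it, the definition would include routing and codes that cancel interference inside the network. Apart from it, the points may be chosen jointly, and the precoders may depend on all of them.

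\textbf{Interference Graph:} The bipartite graph $\cH$ has the sources and destinations as nodes, and an edge $S_jD_k$ whenever $S_j\in\cB_k$. Suppose for now that $\cH$ is acyclic. Give one node of each component the \emph{potential} $1$, and define the other potentials $\pi_x\in\bF(\vxi)$ by
\begin{equation}\label{eq:pot}
\pi_{D_k}=m_{kj}\,\pi_{S_j}\quad\text{for every edge }S_jD_k.
\end{equation}
This is the normalization used in \cite{DBV}.

The \emph{terminals} of $D_i$ are the nodes in $\cA_i\cup\{D_i\}$. Their normalized gains are
\[
f_{i,S_j}=m_{ij}\,\pi_{S_j}\quad(S_j\in\cA_i),\qquad f_{i,D_i}=\pi_{D_i}.
\]
A \emph{relation} of $D_i$ on a component $T$ is an $\bF$-valued function $c$ on the nodes of $T$, zero off the terminals of $D_i$, such that $\sum_x c(x)f_{i,x}=0$ as a rational function. The relations form a vector space $R_{i,T}$.

\textbf{Codes on Trees:} Let $T$ be a tree whose two color classes are called source nodes and destination nodes. We use $s$ for the former and $w$ for the latter. A \emph{code} on $T$ is a finite-dimensional space $Q$ of finitely supported functions on the nodes, none of which has a support of size one. Each $R_{i,T}$ is a code, since the $f_{i,x}$ are nonzero.

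The \emph{branches} at a node $x$ are the components of $T-x$. For a branch $b$, let $Q|_b$ be the space of restrictions to $b$, and let $Q_b$ be the subspace of $Q$ supported in $b$. Define
\[
\tau_w(Q)=\sum_{b\text{ at }w}\dim Q|_b-\dim Q,\qquad
\tau(Q)=\sum_w\tau_w(Q).
\]
The map $Q\to\bigoplus_{b\text{ at }w}Q|_b$ is injective, so $\tau_w(Q)\geq0$. For example, if $Q$ is spanned by a function supported on two nodes, then $\tau(Q)$ is the number of destination nodes strictly between them. The \emph{relation density} of the network is
\begin{equation}\label{eq:sigma}
\sigma=\max_{i,T}\ \sup_{0\neq Q\subseteq R_{i,T}}\frac{\dim Q}{\tau(Q)},
\end{equation}
where $Q$ ranges over finite-dimensional subspaces. We set $\sigma=0$ if there is no nonzero relation. We shall see that the denominators are positive.

We use one external result. For a linear space $\cS$ of maps $\bF^u\to\bF^v$ and a subspace $U\subseteq\bF^u$, let $\cS(U)$ be the sum of the images of $U$ under the maps in $\cS$.

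\begin{fact}\label{fact}
If $\dim\cS(U)\geq\dim U$ for every subspace $U$, then $\cS\otimes\bF^{t\times t}$ contains an injective map for every $t\geq v$.
\end{fact}

For $u=v$, this is King's semistability criterion \cite{King} combined with \cite[Theorem~1.8]{DM}. The hypothesis implies $u\leq v$, and appending $v-u$ unrestricted columns reduces the general case to the square one.

\section{Results for Optimal Rates}\label{sec:results}
We begin with two lemmas about a code $Q$ on a finite tree. The first describes $Q$ by local variables and local checks. It is a form of the minimal tree realization \cite{Forney,Kashyap}, and we include a proof. Put
\[
C_s=Q\Big/\bigoplus_{b\text{ at }s}Q_b,\qquad
G_w=\Big(\bigoplus_{b\text{ at }w}Q|_b\Big)\Big/Q,
\]
so that $\dim G_w=\tau_w(Q)$. Write $[c]_s$ for the class of $c$ in $C_s$.

For an edge $sw$, let $\phi_{ws}:C_s\to G_w$ send $[c]_s$ to the class of the restriction of $c$ to the branch at $w$ that contains $s$. This is well defined: if $c$ is supported in one branch at $s$, then that restriction is either $0$ or $c$ itself. Let $\Phi$ be the block map $(\phi_{ws})$.

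\begin{lem}\label{lem:exact}
With the first map given by $c\mapsto([c]_s)_s$, the sequence
\[
0\to Q\to\bigoplus_sC_s\xrightarrow{\ \Phi\ }\bigoplus_wG_w\to0
\]
is exact. Moreover, the coordinates are \emph{local}: $c(s)$ is a linear function of $[c]_s$, and $c(w)$ is a linear function of the classes $[c]_s$ at the neighbors of $w$.
\end{lem}
\begin{proof}
If $[c]_s=0$, then $c(s)=0$, and the part of $c$ on each branch at $s$ belongs to $Q$. Suppose that this holds at every neighbor of $w$. Then the part of $c$ on each branch at $w$ belongs to $Q$. Subtracting these parts leaves an element of $Q$ supported in $\{w\}$, so $c(w)=0$. This proves locality, and also that the first map is injective. The composite of the two maps is zero by the definition of $G_w$.

Let $(\mu_w)_w$ be a functional that vanishes on the image of $\Phi$. For each edge, define $\mu_{ws}\in Q^*$ by $\mu_{ws}(c)=\mu_w(\phi_{ws}[c]_s)$. These sum to zero at each $s$ by assumption, and at each $w$ because the composite is zero. Removing leaves one at a time shows that they all vanish. The images of the $\phi_{ws}$ span $G_w$, so every $\mu_w$ is zero. Hence $\Phi$ is onto.

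Finally, an edge $sw$ splits the nodes into a branch $b$ at $w$ and a branch $b'$ at $s$, and $\dim Q|_b+\dim Q_{b'}=\dim Q$. A tree has one more node than it has edges, so
\[
\sum_s\dim C_s-\sum_w\dim G_w=\dim Q.
\]
This gives exactness in the middle.
\end{proof}

Let $a\geq1$ and $e\geq0$ be integers. An \emph{$(a,e)$-configuration} $Y$ on $T$ is a family of subspaces $Y_x$ of a vector space $N$ with
\[
\dim Y_s=a,\quad\dim Y_w=a+e,\quad Y_s\subseteq Y_w\text{ for each edge }sw.
\]
We view $y\in Q\otimes N$ as an $N$-valued function on the nodes, and put
\[
Z(Q,Y)=\{y\in Q\otimes N:\ y_x\in Y_x\text{ for all }x\}.
\]
A nonzero element of this space will correspond to a decoding failure.

Given an injective map $X_{ws}:\bF^a\to\bF^{a+e}$ for each edge, we form the \emph{free} configuration as follows. Take the direct sum of a copy of $\bF^a$ for each $s$ and a copy of $\bF^{a+e}$ for each $w$. Let $N$ be the quotient that identifies $z$ at $s$ with $X_{ws}z$ at $w$, for all edges $sw$ and all $z$. Let $Y_x$ be the image of the copy at $x$.

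Each copy embeds in $N$, because a functional on it can be extended edge by edge along the tree. After we factor out $Y_s$, each identification involves only one branch at $s$. Therefore
\begin{equation}\label{eq:free}
N/Y_s=\bigoplus_{b\text{ at }s}\bar N_b,
\end{equation}
where $\bar N_b$ is the image of $\sum_{x\in b}Y_x$.

The next lemma says that dimension counting is the only obstruction to $Z=0$.

\begin{lem}\label{lem:main}
Let $R$ be a code on a finite tree.
\begin{enumerate}
\item[(i)] For every subspace $Q\subseteq R$ and every $(a,e)$-configuration $Y$,
\[
\dim Z(R,Y)\geq a\dim Q-e\,\tau(Q).
\]
\item[(ii)] Suppose that $a\dim Q\leq e\,\tau(Q)$ for every subspace $Q\subseteq R$. Then for every positive integer $t\geq(a+e)\tau(R)$, the free $(ta,te)$-configuration with generic maps has $Z(R,Y)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Apply Lemma~\ref{lem:exact} to $Q$, and tensor with $N$. The map $\Phi\otimes\mathrm{id}$ restricts to
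\[
\Phi_Y:\bigoplus_sC_s\otimes Y_s\to\bigoplus_wG_w\otimes Y_w .
\]
The domain has dimension $a(\dim Q+\tau(Q))$, and the target has dimension $(a+e)\tau(Q)$. By exactness, the kernel consists of the $y\in Q\otimes N$ with $[y]_s\in C_s\otimes Y_s$ for all $s$. By locality, such a $y$ has $y_s\in Y_s$ and $y_w\in\sum_{s\sim w}Y_s\subseteq Y_w$. So the kernel lies in $Z(R,Y)$.

(ii) Now let $C_s$, $G_w$ and $\Phi$ refer to $R$. We first show that $Z(R,Y)\subseteq\ker\Phi_Y$ when $Y$ is free. Take $y\in Z(R,Y)$, reduce it modulo $Y_s$, and decompose it by \eqref{eq:free}. Its component in $R\otimes\bar N_b$ vanishes at all nodes outside $b$, so it lies in $R_b\otimes\bar N_b$. Thus $y$ has zero image in $C_s\otimes(N/Y_s)$. That is, $[y]_s\in C_s\otimes Y_s$, as required.

It remains to make $\Phi_Y=(\phi_{ws}\otimes X_{ws})$ injective. Let $\cS$ be the space of all these block maps with arbitrary $(a+e)\times a$ matrices $X_{ws}$. We check the hypothesis of Fact~\ref{fact}. Given $U\subseteq\bigoplus_sC_s\otimes\bF^a$, let $C'_s\subseteq C_s$ be the smallest subspaces with $U\subseteq\bigoplus_sC'_s\otimes\bF^a$. Put $G'_w=\sum_{s\sim w}\phi_{ws}C'_s$. Since the $X_{ws}$ vary independently,
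\[
\cS(U)=\bigoplus_wG'_w\otimes\bF^{a+e}.
\]
Let $Q=\{c\in R:[c]_s\in C'_s\text{ for all }s\}$. By exactness, $Q$ is the kernel of $\Phi:\bigoplus C'_s\to\bigoplus G'_w$. Hence
\begin{equation}\label{eq:count}
\sum_s\dim C'_s\leq\dim Q+\sum_w\dim G'_w .
\end{equation}

We claim that $\tau_w(Q)\leq\dim G'_w$ for each $w$. For a branch $b$ at $w$, let $E_b\subseteq\bigoplus_{s\in b}C'_s$ consist of the tuples that satisfy the checks of $\Phi$ at all destination nodes in $b$. Every neighbor of such a node is in $b$, so locality gives $\dim Q|_b\leq\dim E_b$. Also, $Q$ is the kernel of the remaining check $\bigoplus_bE_b\to G'_w$. So $\sum_b\dim E_b\leq\dim Q+\dim G'_w$, which proves the claim.

By \eqref{eq:count}, the hypothesis and the claim,
\begin{align*}
\dim U&\leq a\dim Q+a\sum_w\dim G'_w\\
&\leq(a+e)\sum_w\dim G'_w=\dim\cS(U).
\end{align*}
Fact~\ref{fact} now gives $t(a+e)\times ta$ matrices $X_{ws}$ for which the block map is injective. So one of its maximal minors is a nonzero polynomial in their entries. For generic matrices, both the block map and all the $X_{ws}$ are injective.
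\end{proof}

We can now settle the acyclic case.

\begin{thm}\label{thm:forest}
If $\cH$ is acyclic, then $0\leq\sigma\leq L$ and
\[
\rho=\frac1{L+1+\sigma}.
\]
This rate is attained with $O(M^3L^4)$ transmissions. Over any finite field of characteristic $p$ whose size exceeds a fixed polynomial in the network size, a randomized algorithm finds an optimal scheme with probability at least $1/2$. It uses polynomially many field operations and draws the coding coefficients independently and uniformly.
\end{thm}
\begin{proof}
\emph{Converse.} Consider an $(a,n)$-scheme, and put $e=n-(L+1)a$. By \eqref{eq:decode}, each $\cW_k$ extends to a complement $\widehat\cW_k$ of $\cU_k$ in $\bF^n$. Its dimension is $a+e$, and $e\geq0$ because $\cB_k\neq\emptyset$. Let $\mP_x$ be the invertible diagonal matrix of the values $\pi_x(\vxi^{(\nu)})$. By \eqref{eq:pot},
\begin{equation}\label{eq:pull}
Y_{S_j}=\mP_{S_j}^{-1}\spn(\mV_j),\qquad Y_{D_k}=\mP_{D_k}^{-1}\widehat\cW_k
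\end{equation}
is an $(a,e)$-configuration in $\bF^n$ on each component $T$.

Let $y\in Z(R_{i,T},Y)$, extended by zero outside $T$. Its $\nu$th coordinate is a relation. Evaluating that relation at $\vxi^{(\nu)}$, for each $\nu$, gives
\begin{equation}\label{eq:zero}
\sum_{S_j\in\cA_i}\mM_{ij}\mP_{S_j}y_{S_j}+\mP_{D_i}y_{D_i}=0 .
\end{equation}
The terms lie in the spaces $\spn(\mM_{ij}\mV_j)$ and $\widehat\cW_i$, whose sum is direct. So $y=0$, and Lemma~\ref{lem:main}(i) gives
\begin{equation}\label{eq:conv}
a\dim Q\leq e\,\tau(Q)\quad\text{for all }Q\subseteq R_{i,T}.
\end{equation}
Applied to time sharing, this shows that $\tau(Q)\geq1$ for $Q\neq0$. Applied to any scheme, it gives $n/a\geq L+1+\sigma$.

There are $L+1$ terminals, so a nonzero $Q\subseteq R_{i,T}$ has $\dim Q\leq L$ and $\tau_w(Q)\leq L$. Hence $\sigma=e/a$ for some integers $0\leq e\leq L$ and $1\leq a\leq ML$. In particular, $\sigma\leq L$.

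\emph{Achievability.} Take these $a$ and $e$, and let $t=(a+e)ML$. On each component $T$, choose a generic free $(ta,te)$-configuration in a space $N_T$. By Lemma~\ref{lem:main}(ii), $Z(R_{i,T},Y)=0$ for all $i$ simultaneously. With $N=\bigoplus_TN_T$, define subspaces of $\bF(\vxi)\otimes N$ by
\[
\widetilde V_j=\pi_{S_j}\otimes Y_{S_j},\qquad
\widetilde W_k=\pi_{D_k}\otimes Y_{D_k}.
\]
They have two properties:
\begin{enumerate}
\item[(A)] $m_{kj}\widetilde V_j\subseteq\widetilde W_k$ whenever $S_j\in\cB_k$.
\item[(B)] The sum $\widetilde W_i+\sum_{S_j\in\cA_i}m_{ij}\widetilde V_j$ is direct for every $i$.
\end{enumerate}
Property (A) follows from \eqref{eq:pot}. For (B), suppose that $\sum_xf_{i,x}\otimes y_x=0$, with $y_x\in Y_x$ at the terminals. Projecting to $N_T$ shows that the restriction of $y$ to $T$ is in $R_{i,T}\otimes N_T$. It is therefore in $Z(R_{i,T},Y)=0$.

The sums in (B) have dimension $n=t((L+1)a+e)=O(M^3L^4)$. Regard their elements as rational functions of $(\vxi,\lambda)$, where $\lambda\in N^*$. Any $n$ or fewer linearly independent functions remain independent when sampled at $n$ generic points $(\vxi^{(\nu)},\lambda^{(\nu)})$. Let the columns of $\mV_j$ be the samples of a basis of $\widetilde V_j$. Then (A) and (B) give \eqref{eq:decode}, and the rate is $ta/n=1/(L+1+\sigma)$.

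\emph{Algorithm.} For each pair $(a,e)$ in the range above, draw the maps $X_{ws}$ and then the sample points uniformly at random. Test whether the result is a scheme, and return the best one. All matrices have polynomial size. Each generic choice must avoid the zeros of a product of minors and transfer functions, which has polynomial degree after denominators are cleared. By the Schwartz--Zippel lemma, the trial with $e/a=\sigma$ succeeds with probability at least $1/2$ over a field of the stated size.
\end{proof}

The determinant tested for $D_i$ in \cite{DBV} samples the $L+1$ functions $f_{i,x}$, each multiplied by a variable attached to its component. So all these determinants are nonzero exactly when $\sigma=0$. Theorem~\ref{thm:forest} shows that this condition is necessary even for approaching $1/(L+1)$. We next ask which values of $\sigma$ arise from actual networks.

\begin{thm}\label{thm:values}
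Among networks with acyclic interference graphs:
\begin{enumerate}
\item[(i)] If $1\leq h\leq L$ and $\gcd(h,L+1)=1$, then $\sigma=(L+1-h)/h$ occurs. Hence $\rho=1/(2L+1)$ occurs for every $L$, and every positive rational $\sigma$ occurs for some $L$.
\item[(ii)] For every $L\geq2$ and $h\geq1$, $\sigma=1/(2h-1)$ occurs.
\item[(iii)] For $L=1$, the possible values of $\rho$ are exactly $1/3$, $2/5$ and $1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
In all examples, each source sends over one link to its own relay, so that all mincuts are at most one, as in \cite{DBV}. A \emph{private link} runs from this relay straight to a destination. If $S_j\in\cA_i$ has a private link to $D_i$, then $m_{ij}$ contains a variable found in no other transfer function. Every relation of $D_i$ then vanishes at $S_j$.

We fill each demand set up to size $L$ with new sources on private links. For a source that nobody wants, we may add a destination that wants it and has one interferer, all on private links. This adds only a leaf and isolated nodes to $\cH$, and does not change $\sigma$.

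(i) Cut an interval of length $(L+1)h$ into pieces $S_1,\ldots,S_{L+1}$ of length $h$, and also into pieces $D_1,\ldots,D_h$ of length $L+1$. Put $S_j$ in $\cB_k$ if the two pieces overlap. No interior cut points coincide, so this graph is connected and has $L+h$ edges. It is therefore a tree.

For each $k$, let a link $\ell_k$ combine the sources in $\cB_k$ and feed both $D_k$ and a further destination $D_0$. Let $D_0$ want $S_1,\ldots,S_L$. Only $D_0$ can have relations. It is a leaf of $\cH$ attached to $S_{L+1}$, so we may move its coordinate to $S_{L+1}$ and delete the leaf without changing $\tau$.

Let $\alpha_{kj}$ be the gain from $S_j$ to $\ell_k$. Let $\beta_k$ and $\gamma_k$ be the gains from $\ell_k$ to $D_k$ and $D_0$. Then $m_{kj}=\beta_k\alpha_{kj}$, and \eqref{eq:pot} gives
\[
m_{0j}\,\pi_{S_j}=\sum_{k\geq1:\,S_j\in\cB_k}\gamma_k\pi_{D_k}/\beta_k .
\]
Take $\pi_{S_1}=1$. The functions $\gamma_k\pi_{D_k}/\beta_k$ are then linearly independent, because each contains a variable of its own. So the relation space $R$ is defined by the $h$ checks $\sum_{S_j\in\cB_k}c(S_j)=0$. Thus $\dim R\geq L+1-h$. Also $\tau_{D_k}(R)\leq1$, since only one check couples the branches at $D_k$. This gives $\sigma\geq(L+1-h)/h$.

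For the reverse inequality, put an $(L+1)\times h$ matrix $X_{kj}$ on each edge. The square block matrix $(X_{kj})$ can be made the identity, by indexing its rows and columns with the unit subintervals. For generic choices it is therefore invertible, and the block on each edge is injective. In the resulting free $(h,L+1-h)$-configuration, any $y\in Z(R,Y)$ satisfies $\sum_jX_{kj}y_{S_j}=0$ for all $k$, so $y=0$. Lemma~\ref{lem:main}(i) gives $\sigma\leq(L+1-h)/h$.

(ii) For $1\leq r\leq h$, let a link $\ell_r$ combine two sources $u_r,v_r$, with gains $\alpha_r,\beta_r$. For $r<h$, let another link combine $\ell_r$ and $\ell_{r+1}$ and feed two destinations. One wants $u_r,u_{r+1}$, the other wants $v_r,v_{r+1}$, and these four demands also have private links. Let $\ell_h$ feed a destination that wants neither $u_h$ nor $v_h$. Let $\ell_1$ feed a destination $D_0$ that wants $v_1$ but not $u_1$. Again only $D_0$ can have relations.

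The edges of $\cH$ form a path from $D_0$ through $u_1,\ldots,u_h,v_h,\ldots,v_1$, with $2h-1$ interior destination nodes. By \eqref{eq:pot}, $\alpha_r\pi_{u_r}=\beta_r\pi_{v_r}$ holds for $r=h$. It passes from $r+1$ to $r$, because the two destinations at that step receive the same combination of $\ell_r$ and $\ell_{r+1}$. For $r=1$ it gives $f_{0,D_0}=f_{0,v_1}$. This is the only relation up to scaling, and it has $\tau=2h-1$.

(iii) Let $L=1$. A nonzero relation of $D_i$ is supported on $D_i$ and its desired source. Let the path between them in $\cH$ have $\Delta\geq1$ interior destination nodes. We show that $\Delta\leq2$, which gives $\sigma\in\{0,1/2,1\}$.

The path and the desired pair form a cycle with $\Delta+1$ sources and $\Delta+1$ destinations. Since $\cH$ is acyclic, a destination on this cycle is reached by at most three of these sources: its two neighbors and the one that it wants. Only two of them reach $D_i$.

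The cycle is the union of two perfect matchings, red and blue. The relation says that the products of the transfer functions over the two matchings are proportional. In a fixed monomial order, the leading monomial of each transfer function is a path in the network. Comparing leading monomials shows that the red paths together use the same pairs of consecutive links as the blue paths.

Say that two paths \emph{meet} if they share a link. Following a blue path, we pass from the red path at its source to the red path at its destination through red paths that meet. The two matchings form a single cycle, so the red paths are connected under meeting.

If two paths meet, the source of each reaches the destination of the other. So the red path $P_1$ that ends at $D_i$ meets exactly one other red path, $P_2$. If $\Delta\geq2$, some third red path $P_3$ meets $P_2$. It must do so after $P_2$ has met $P_1$, since otherwise three sources would reach $D_i$. Hence all three sources reach the destinations of both $P_2$ and $P_3$. No fourth red path can then meet $P_1$, $P_2$ or $P_3$, so $\Delta=2$.

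Rate $1/3$ occurs by (i), and rate $1/2$ occurs when all demands have private links. For $2/5$, let a link $\ell$ combine $S_1,S_2$ and feed $D_1$. Let a second link combine $\ell$ with $S_3$ and feed $D_2,D_3$. Let $D_1,D_2$ want $S_1$, and let $D_3$ want $S_2$, with private links for the demands of $D_2$ and $D_3$. Then $\cH$ is the path $D_1S_2D_2S_3D_3S_1$, and \eqref{eq:pot} gives $f_{1,D_1}=f_{1,S_1}$. So $\sigma=1/2$.
\end{proof}

We turn to cycles. Suppose that a component of $\cH$ has exactly one cycle. Delete an edge $S_jD_k$ of the cycle, and define potentials on the remaining tree by \eqref{eq:pot}. The \emph{gain} of the cycle is $\eta=m_{kj}\pi_{S_j}/\pi_{D_k}$, the alternating product of its transfer functions.

We replace the component by an infinite tree, its universal cover. Take one copy of the remaining tree for each \emph{level} $g\in\mathbb Z$, and join $(S_j,g)$ to $(D_k,g+1)$. With $\pi_{(x,g)}=\eta^g\pi_x$, equation \eqref{eq:pot} holds on every edge. All copies of a terminal are terminals, with $f_{i,(x,g)}=\eta^gf_{i,x}$, and relations must have finite support.

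Define $\sigma$ by \eqref{eq:sigma} on these trees and on the acyclic components. Note that $\tau(Q)$ can be computed in any finite subtree that contains the support of $Q$.

\begin{thm}\label{thm:cycle}
Suppose that each component of $\cH$ has at most one cycle, and that each cycle has non-constant gain. Then $\rho=1/(L+1+\sigma)$. For every integer $h\geq2$, there is a scheme of rate at least $(1-1/h)\rho$ whose length is polynomial in $h$, $M$ and $L$.
\end{thm}
\begin{proof}
\emph{Converse.} Given an $(a,n)$-scheme, we need \eqref{eq:conv} on each cover. Define a configuration by \eqref{eq:pull}, using the potentials of the cover. Let $\Lambda$ be the diagonal matrix of the values $\eta_\nu=\eta(\vxi^{(\nu)})$. Then $Y_{(x,g)}=\Lambda^{-g}Y_{(x,0)}$.

Suppose that \eqref{eq:conv} fails for $D_i$. By Lemma~\ref{lem:main}(i), there is a nonzero $y$, with values in the spaces $Y_{(x,g)}$, whose $n$ coordinates are all relations of $D_i$. Among all such $y$, choose one whose support spans the shortest interval of levels. Evaluating as in \eqref{eq:zero}, and using the same direct sum, gives
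\[
\sum_g\Lambda^gy_{(x,g)}=0\quad\text{for every }x.
\]
Define
\[
y'_{(x,g)}=\Lambda^{-g}\sum_{r\leq g}\Lambda^ry_{(x,r)}\in Y_{(x,g)} .
\]
Then $y'$ vanishes below the first level of $y$, and from the last level of $y$ onward. Also
\[
y_{(x,g)}=y'_{(x,g)}-\Lambda^{-1}y'_{(x,g-1)},
\]
so $y'\neq0$. In coordinate $\nu$, this identity gives
\[
0=\sum_{x,g}y_{(x,g)}(\nu)\,\eta^gf_{i,x}
=\Big(1-\frac{\eta}{\eta_\nu}\Big)\sum_{x,g}y'_{(x,g)}(\nu)\,\eta^gf_{i,x}.
\]
Since $\eta$ is not constant, every coordinate of $y'$ is a relation. This contradicts the choice of $y$.

\emph{Achievability.} Truncate each cover to the levels $1,\ldots,h$. Let $\sigma_h\leq\sigma$ be the value of \eqref{eq:sigma} on the resulting finite trees. Each of them has at most $hM$ destination nodes and at most $h(L+1)$ terminals of any one destination. So $\tau(Q)\leq\kappa:=h^2M(L+1)$, and $\sigma_h=e/a$ with integers $a,e\leq\kappa$.

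Put $t=(a+e)\kappa$. Apply Lemma~\ref{lem:main}(ii) with multiplier $t$ on the truncated covers, and with multiplier $(h-1)t$ on the acyclic components. On the latter, define $\widetilde V_j$ and $\widetilde W_k$ as before. On the former, use powers of $\eta$ as in \cite{CJ}:
\begin{align*}
\widetilde V_j&=\bigoplus_{g=1}^{h-1}\eta^g\pi_{S_j}\otimes Y_{(S_j,g)},\\
\widetilde W_k&=\bigoplus_{g=1}^{h}\eta^g\pi_{D_k}\otimes Y_{(D_k,g)}.
\end{align*}
These sums are direct because the powers of $\eta$ are linearly independent. So every $\widetilde V_j$ has dimension $(h-1)ta$.

Property (A) holds because a source node at level $g$ has its neighbors at levels $g$ and $g+1$. Property (B) follows from $Z=0$ as before. The sums in (B) have dimension at most $n=ht((L+1)a+e)$. Sampling at $n$ generic points gives a scheme of rate
\[
\frac{1-1/h}{L+1+\sigma_h}\geq\frac{1-1/h}{L+1+\sigma}.\qedhere
\]
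\end{proof}

The formula simplifies if, in addition, every component is a path or a cycle. All the trees are then paths. Let $\Delta$ be the least number of destination nodes strictly between the two ends of the support of a nonzero relation. A basis of $Q$ with the least total span has distinct left ends and distinct right ends. Hence $\tau_w(Q)$ counts the basis vectors whose ends lie on opposite sides of $w$, and $\tau(Q)\geq\Delta\dim Q$. It follows that
\[
\rho=\frac{\Delta}{(L+1)\Delta+1},
\]
with $\rho=1/(L+1)$ if there is no nonzero relation. For $L=2$, this gives the optimal rate of every network in the cyclic example of \cite{DBV} with non-constant gain. For three unicast sessions, $\Delta=1$ and $\Delta=2$ give the values $1/3$ and $2/5$ of \cite{Meng}.

Finally, we consider arbitrary interference graphs, and ask what the parameter $d$ of \cite{DBV} guarantees by itself. Routing here means forwarding and copying symbols.

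\begin{thm}\label{thm:d}
Suppose that $\cH$ becomes acyclic after at most $d$ edges are deleted at each destination. Then $\rho\geq1/(2L+2d+1)$, and routing achieves rate $1/(2L+d)$. If $L$ divides $d$, including $d=0$, there is such a network on which no code has a common rate above $1/(2L+d)$.
\end{thm}
\begin{proof}
As in \cite{DBV}, let each destination also demand the sources on its deleted edges. Add dummy sources on private links until $|\cA_i|=L+d$ and $\cB_i\neq\emptyset$ for all $i$. Apply Theorem~\ref{thm:forest} with $L+d$ in place of $L$, and discard the dummies. This gives the first claim.

For routing, connect each source to the destinations that want it by a minimal directed tree. Fix a link that is used. Let $I$ be the set of sources whose trees use it, and let $J$ be the set of destinations that it reaches. Each source in $I$ is wanted in $J$, so $|I|\leq L|J|$. Each source in $I$ also reaches all of $J$. So in the forest left after the deletions, each node of $J$ has at least $|I|-L-d$ neighbors in $I$. Counting edges gives
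\[
|J|\,(|I|-L-d)\leq|I|+|J|-1<(L+1)|J|.
\]
Thus $|I|\leq2L+d$, and sharing each link equally gives the stated rate.

For the last claim, take $M=2+d/L$ destinations with disjoint demand sets, and $K=ML=2L+d$ sources. Let a single link combine all sources and feed all destinations. This link limits the common rate to $1/K$. At each $D_i$, keep only the edges to $\cA_{i+1}$, with indices modulo $M$. This deletes $(M-2)L=d$ edges per destination and leaves disjoint stars.
\end{proof}

Routing requires control of the relays, which PBNA does not. In terms of rate alone, the guarantee $1/(L+d+1)$ of \cite{DBV} exceeds routing by a factor of at most $(2L+d)/(L+d+1)<2$, and not at all when $L=1$.

\section{Conclusion}\label{sec:conclusion}
For acyclic interference graphs, the optimal common rate of PBNA is determined by the linear relations among the normalized transfer functions and by where their terms lie in the graph. Independent random coefficients attain it with polynomially many transmissions. The same formula gives the supremum when each component has at most one cycle and the cycle gains are non-constant. We have not determined the optimal rate for cycles of constant gain, for components with several cycles, or for nonlinear precoding. We also do not know whether the bound $1/(2L+2d+1)$ is tight when $d>0$.

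\end{document}
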